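# Global convergence and query complexity of Kronecker-factored variational inference under log-concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian variational inference with Kronecker-factored covariance is a standard compromise between the mean-field and full-covariance approximations. Existing guarantees do not cover it, because the family is convex neither in the scale matrix nor in the Wasserstein geometry. We show that, for log-concave targets, the objective nevertheless has a single stationary point. With $K$ factors and condition number $\kappa$, alternating minimization converges from any initialization in $O(K\kappa(1+\log\kappa)\log(1/\varepsilon))$ updates. This rate is dimension-free and tight up to the factor $\log\kappa$. A black-box version reaches accuracy $\varepsilon$ with $O(P/\varepsilon)$ gradient queries for fixed $\kappa$ and $K$, where $P$ is the number of variational parameters. We prove a matching lower bound in high dimension, and a global linear rate for the natural-gradient iteration.

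**Keywords.** Variational inference, matrix normal distribution, geodesic convexity, block coordinate descent, flip-flop algorithm, query complexity.

## 1. Introduction

Let $\pi\propto e^{-U}$ be a distribution on $\mathbb R^D$. Suppose that the coordinates are grouped into layers, and that layer $\ell$ is an array of shape $d_{\ell1}\times\dots\times d_{\ell K}$, with $D_\ell=\prod_kd_{\ell k}$ entries. Let $\mathcal Q$ be the family of Gaussians $N(m,\Sigma)$ with $m\in\mathbb R^D$ and
$$
\Sigma=\bigoplus_\ell\ \Sigma_{\ell1}\otimes\dots\otimes\Sigma_{\ell K},\qquad \Sigma_{\ell k}\succ0. \tag{1.1}
$$
The Kronecker-factored approximation of $\pi$ is
$$
q^*=\arg\min_{q\in\mathcal Q}F(q),\qquad F(q)=\mathrm{KL}(q\,\|\,\pi). \tag{1.2}
$$
We write $\delta(q)=F(q)-F(q^*)$. The family has at most
$$
P=D+\sum_{\ell,k}d_{\ell k}^2
$$
parameters. For $K=2$ it is the matrix normal family of Bayesian deep learning [19, 25, 28, 18]. For square weight matrices $P=3D$, so the family represents correlations at a memory cost of the same order as mean-field.

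The most direct way to approach (1.2) is to optimize one factor at a time.

> **Algorithm 1 (alternating minimization).** *Updating block $k$* means minimizing $F$ over $m$ and the $k$-th factor of every layer, with the other factors fixed.
>
> 1. Start from any element of $\mathcal Q$ and update blocks $1,\dots,K$ once. Call the result $q^{(0)}$.
> 2. For $n=0,1,\dots$, draw $k$ uniformly from $\{1,\dots,K\}$ and obtain $q^{(n+1)}$ by updating block $k$ of $q^{(n)}$.

For convex $U$, each update is a convex program in the mean and the square roots of the updated factors. For quadratic $U$ it has a closed form, and Algorithm 1 is the flip-flop algorithm [9]. Section 2 also gives a version that only evaluates $\nabla U$.

**Convergence analysis of Kronecker-factored inference.** Global guarantees for Gaussian variational inference mostly rest on one of two facts. The objective is convex in the mean and a scale matrix [5, 7], and it is convex along Wasserstein geodesics [16, 6]. These facts give rates for dense [8, 13, 20], diagonal [14] and sparse triangular [15] scale matrices. Natural-gradient dynamics for Gaussian approximations are studied in [29].

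Neither fact applies to (1.1). Take the scale matrices $I_4$ and $\mathrm{diag}(1,3)\otimes\mathrm{diag}(1,3)$. In both geometries their midpoint is $\mathrm{diag}(1,2,2,5)$, which is not a Kronecker product of two $2\times2$ matrices. To our knowledge, it was not known for non-Gaussian log-concave targets whether (1.2) has spurious local minima, or whether it can be solved with polynomially many gradient queries.

We answer both questions. We move the mean along straight lines and the covariance along geodesics of the affine-invariant metric. These curves stay in $\mathcal Q$, and Gaussian integration by parts shows that $F$ is convex along them. To obtain rates, we bound the Taylor remainder of $F$ above and below by one explicit divergence (Lemma 4.1). Once the factors are suitably normalized, this divergence splits exactly into a sum over factors (Lemma 4.2).

We then compare each block update with a short move towards the optimum and average over blocks. This last step is the standard argument for randomized coordinate descent [22]. Lavenant and Zanella [17] use it along Wasserstein geodesics for mean-field inference; see also [2].

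**Related works on Kronecker-structured fitting.** If $U(x)=\frac12x^\top Qx$, then (1.2) is equivalent to maximum likelihood estimation in the tensor normal model with sample covariance $Q$. The geodesic convexity of that problem, and of the set (1.1), is due to Wiesel [27]. The same problem arises when fitting Kronecker preconditioners [21].

In this quadratic case, flip-flop has bounds polynomial in $1/\varepsilon$ for general inputs [3], and a linear rate for data drawn from the model [10]. For two factors, contraction in the Hilbert metric is available [11]. For diagonal $Q$, flip-flop is the multimarginal Sinkhorn algorithm, for which the linear rate in [4] deteriorates exponentially with $K$. Riemannian methods for variational inference about a multiway covariance parameter, which is a different problem, appear in [24].

Section 2 contains the statements. Section 3 fixes notation and Section 4 proves the main upper bounds. The appendices treat the query lower bound and the natural gradient.

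## 2. Main results

The first result needs neither smoothness nor strong convexity. We call $q\in\mathcal Q$ *stationary* if the derivatives of $F$ in the mean and in all factors vanish. The notion is the same whether the factors are parametrized by covariances, precisions or Cholesky factors.

**Theorem 2.1.** *Let $U:\mathbb R^D\to\mathbb R$ be convex, with $e^{-U}$ integrable and $|U(x)|\le Ce^{C|x|}$ for some $C$. Then $F$ has exactly one stationary point in $\mathcal Q$, and it is the global minimizer $q^*$.*

For the rates we make the usual assumption.

**Assumption 2.2.** $U$ is of class $C^2$ and $I\preceq\nabla^2U\preceq\kappa I$. We set $\Lambda=1+\log\kappa$.

If $C\preceq\nabla^2U\preceq\kappa C$ for a fixed matrix $C$ of the form (1.1), the change of variables $x\mapsto C^{1/2}x$ preserves $\mathcal Q$ and yields Assumption 2.2. Algorithm 1 commutes with this change of variables. Its bounds therefore hold with the best such $C$, which need not be known.

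**Theorem 2.3.** *Under Assumption 2.2, the iterates of Algorithm 1 satisfy, for every $n\ge1$,*
$$
\text{(a)}\quad \mathbb E\,\delta(q^{(n)})\le\Big(1-\frac1{K\kappa\Lambda}\Big)^n\delta(q^{(0)}),
$$
$$
\text{(b)}\quad \mathbb E\,\delta(q^{(n)})\le\frac{128\,K^2\Lambda^2D(D+\log\kappa)}{n}.
$$

The rate in (a) depends neither on the sizes of the layers nor on their number. Part (b) is useful for ill-conditioned targets, since it involves $\kappa$ only through $\log\kappa$.

We next replace exact minimization by one stochastic proximal step. In the following algorithm, the *unfolding* of a layer along mode $k$ is its arrangement as a $d_{\ell k}\times(D_\ell/d_{\ell k})$ matrix.

> **Algorithm 2 (black-box version).** Start from $q^{(0)}=N(m_0,I)$. At iteration $j$, with current iterate $N(m,\Sigma)$:
>
> 1. Draw $k$ uniformly. In each layer write $\Sigma^{1/2}=A\otimes B$, where $A\succ0$ acts on mode $k$, $B\succ0$ acts on the other modes, and $\operatorname{tr}B^2=D_\ell/d_{\ell k}$.
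> 2. Draw $b_j$ independent vectors $z\sim N(0,I)$. For each one compute
> $$w_\pm=\tfrac12\big[\nabla U(m+\Sigma^{1/2}z)\pm\nabla U(m-\Sigma^{1/2}z)\big].$$
> 3. Subtract from $m$ the batch average of $w_+/(2\kappa)$.
> 4. In each layer, let $W,Z$ be the unfoldings of $w_-,z$. Let $Y$ be the symmetric part of the batch average of
> $$A-\frac{d_{\ell k}}{2\kappa D_\ell}\,WBZ^\top .$$
> 5. Map each eigenvalue $y$ of $Y$ to $\frac12\big(y+\sqrt{y^2+2/\kappa}\big)$, then clip it to $[\kappa^{-1/2},1]$. The resulting matrix replaces $A$.

Only the factors have to be stored or diagonalized.

**Theorem 2.4.** *Let Assumption 2.2 hold, and let $\Delta\ge\max\{\delta(q^{(0)}),\varepsilon\}$. Set*
$$
\rho=\frac1{5K\kappa\Lambda},\qquad
n=\Big\lceil\frac1\rho\log\frac{2\Delta}\varepsilon\Big\rceil,\qquad
b_j=\Big\lceil\frac{8\kappa^KP}{\rho\varepsilon}\Big(1-\frac\rho2\Big)^{n-1-j}\Big\rceil .
$$
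*Then Algorithm 2 satisfies $\mathbb E\,\delta(q^{(n)})\le\varepsilon$. The number of evaluations of $\nabla U$ is at most*
$$
2n+800\,K^2\kappa^{K+2}\Lambda^2\,\frac P\varepsilon .
$$

If $x^*$ is the mode of $\pi$, the quadratic bounds on $U$ give $\delta(q^{(0)})\le\frac\kappa2(|m_0-x^*|^2+D)$. Thus, for fixed $\kappa$ and $K$, when $|m_0-x^*|^2=O(D)$ and $\varepsilon\le D$, the total cost is $O(P/\varepsilon)$.

For square layers this is $O(D/\varepsilon)$. Up to logarithms, that is the order obtained for mean-field in [14], while the bounds for dense covariances in [8, 13] are of order $D^2/\varepsilon$. The dependence on $P/\varepsilon$ cannot be improved in high dimension.

**Theorem 2.5.** *There are absolute constants $c,C>0$ with the following property. Consider one layer of shape $d_1\times d_2$, with $d_1\ge d_2$, and let $Cd_1/d_2\le\varepsilon\le cD$. Suppose that a randomized algorithm makes at most $N$ queries to $(U,\nabla U)$. Suppose also that, for every $U$ satisfying Assumption 2.2 with $\kappa=3$ and mode $0$, it returns with probability at least $1/2$ some $q\in\mathcal Q$ with $\delta(q)\le\varepsilon$. Then $N\ge cP/\varepsilon$.*

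Finally, consider the natural-gradient iteration with block-diagonal Fisher matrix, which updates all factors simultaneously:
$$
m\leftarrow m-\eta\,\Sigma\,\mathbb E_q\nabla U,\qquad
\Sigma_{\ell k}^{-1}\leftarrow(1-\eta)\Sigma_{\ell k}^{-1}+\eta\,\Sigma_{\ell k}^{-1/2}R_{\ell k}\Sigma_{\ell k}^{-1/2}. \tag{2.1}
$$
Here $R_{\ell k}$ is the normalized partial trace of $\Sigma^{1/2}\,\mathbb E_q[\nabla^2U]\,\Sigma^{1/2}$ onto mode $k$ of layer $\ell$, defined in Section 3.

**Proposition 2.6.** *Under Assumption 2.2, start (2.1) from $N(m_0,I)$ with $0<\eta\le1/(4K\kappa^{K+2})$. Then*
$$
\delta(q^{(n)})\le\Big(1-\frac{\eta}{2\Lambda\kappa^{K+2}}\Big)^n\delta(q^{(0)}).
$$

**Remark 2.7 (Tightness in $K$ and $\kappa$).** Let $K\ge2$ and $\kappa>1$, and take one layer with $d_1=d_2=2$. Let $U$ be quadratic with diagonal Hessian, whose entries are $\kappa$ when the first two indices agree and $1$ otherwise. Start from
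$$
\Sigma_1\propto\mathrm{diag}(e^x,e^{-x}),\qquad \Sigma_2\propto\mathrm{diag}(e^y,e^{-y}),
$$
with the other factors equal to $I$. Algorithm 1 preserves this form, and after any update
$$
\delta=\frac D2\log\frac{\kappa\cosh(x+y)+\cosh(x-y)}{\kappa+1}.
$$
Put $r=(\kappa-1)/(\kappa+1)$. Updating block 1 sets $\tanh x=-r\tanh y$, and symmetrically for block 2. After the first pass, exactly one of the $K$ possible updates changes the iterate. In the limit of small initial $y\neq 0$, that update multiplies $\delta$ by $r^2$. Hence
$$
\frac{\mathbb E\,\delta(q^{(n)})}{\delta(q^{(0)})}\longrightarrow\Big(1-\frac{4\kappa}{K(\kappa+1)^2}\Big)^n ,
$$
and the contraction constant in Theorem 2.3(a) is tight up to a factor $4\Lambda$.

**Remark 2.8 (Scope).** We do not claim that the powers of $\kappa$ in Theorem 2.4 and Proposition 2.6 are optimal. Proposition 2.6 assumes exact expectations. It does not cover the further curvature approximations made in noisy K-FAC [28].

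## 3. Background results and notation

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $z$ for a standard Gaussian vector. When working inside one layer we drop the index $\ell$ from the factors.

**Partial traces.** A matrix $A$ acting on mode $k$ of layer $\ell$ lifts to a $D\times D$ matrix $\tilde A$. The lift acts as the identity on the other modes and as zero on the other layers. For symmetric $X$, the normalized partial trace $\Pi_k(X)$ in that layer is the symmetric matrix such that
$$
\operatorname{tr}(X\tilde A)=\frac{D_\ell}{d_k}\operatorname{tr}(\Pi_k(X)A)\quad\text{for all symmetric }A .
$$
The map $\Pi_k$ preserves the semidefinite order and sends $I$ to $I$. Set
$$
M_k=\Pi_k(\Sigma),\qquad \tau=\operatorname{tr}M_k/d_k .
$$
The matrix $M_k$ is a positive multiple of $\Sigma_k$. The number $\tau$ is the average variance in the layer, so it does not depend on $k$. In Algorithm 2, $A=M_k^{1/2}$.

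We call $q$ *admissible* if, in every layer, all factors have condition number at most $\kappa$ and $\kappa^{-1}I\preceq M_j\preceq I$ for some $j$. In that case
$$
\kappa^{-1}\le\tau\le1,\qquad \operatorname{tr}\Sigma\le D,\qquad\|\Sigma\|\le\kappa^{K-1}. \tag{3.1}
$$

**Geodesics.** Let $\mathcal H_k$ be the span, over all layers, of the lifts of symmetric matrices acting on mode $k$. Let $\mathcal H=\mathcal H_1+\dots+\mathcal H_K$. For $q=N(m,\Sigma)\in\mathcal Q$, put $L=\Sigma^{1/2}$ and
$$
q^{v,H}=N(m+v,\ Le^{2H}L),\qquad v\in\mathbb R^D,\ H\in\mathcal H .
$$
Lifts from different modes commute, so $q^{v,H}\in\mathcal Q$. Every $q'\in\mathcal Q$ has this form: take for $H$ the sum of the lifts of $\frac12\log(\Sigma_k^{-1/2}\Sigma'_k\Sigma_k^{-1/2})$. The choices $H\in\mathcal H_k$ are exactly the moves within block $k$.

**A divergence.** Define
$$
\psi(h)=\tfrac12(e^{2h}-1)-h=\tfrac12(e^h-1)^2+(e^h-1-h),
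$$
$$
\mathcal E(v,H)=\tfrac12|v|^2+\operatorname{tr}(\Sigma\,\psi(H)).
$$
For $a\ge0$, $h\ge-a$ and $t\in[0,1]$,
$$
\psi(h)\ge\frac{h^2}{1+a},\qquad \psi(th)\le(1+a)\,t^2\psi(h). \tag{3.2}
$$
For $h\ge0$, both bounds follow from the power series. For $h\le0$, they follow from $x^2/(2+x)\le e^{-x}-1+x\le x^2/2$ with $x=-2h$.

The Araki–Yamagami inequality [1] states that
$$
\|(X^\top X)^{1/2}-(Y^\top Y)^{1/2}\|_F\le\sqrt2\,\|X-Y\|_F
$$
for square matrices $X,Y$. Taking $X=e^HL$ and $Y=L$, and using $\psi(h)\ge\frac12(e^h-1)^2$, gives
$$
|v|^2+\big\|(Le^{2H}L)^{1/2}-L\big\|_F^2\le4\,\mathcal E(v,H). \tag{3.3}
$$

We also use the Gaussian Poincaré inequality, $\operatorname{Var}f(z)\le\mathbb E|\nabla f(z)|^2$.

## 4. Proof of the main results

We begin with a first-order expansion of $F$. At $q=N(m,L^2)$, set
$$
g=\mathbb E\,\nabla U(m+Lz),\qquad S=\mathbb E\big[L\,\nabla U(m+Lz)\,z^\top\big],
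$$
$$
dF[v,H]=g^\top v+\operatorname{tr}((S-I)H).
$$
By dominated convergence, $dF[v,H]$ is the derivative of $t\mapsto F(q^{tv,tH})$ at $0$. So $q$ is stationary if and only if $dF$ vanishes on $\mathbb R^D\times\mathcal H$.

**Lemma 4.1.** *Let $\mathcal R=F(q^{v,H})-F(q)-dF[v,H]$. Under the hypotheses of Theorem 2.1, $\mathcal R>0$ unless $(v,H)=0$. Under Assumption 2.2,*
$$
\Sigma\preceq S\preceq\kappa\Sigma,\qquad \mathcal E(v,H)\le\mathcal R\le\kappa\,\mathcal E(v,H). \tag{4.1}
$$

*Proof.* Put $x=m+Lz$ and $x'=m+v+Le^Hz$. The negative entropy changes by $-\operatorname{tr}H$, and
$$
\mathbb E[\nabla U(x)^\top(x'-x)]=g^\top v+\operatorname{tr}(S(e^H-I)).
$$
Therefore
$$
\mathcal R=\mathbb E\big[U(x')-U(x)-\nabla U(x)^\top(x'-x)\big]+\operatorname{tr}\big(S(e^H-I-H)\big). \tag{4.2}
$$

The function $u(m)=\mathbb E\,U(m+Lz)$ is smooth and convex. Gaussian integration by parts gives $S=L\,\nabla^2u(m)\,L$. For $w\ne0$, the number $w^\top\nabla^2u(m)w$ is the integral of a positive Gaussian density against the nonnegative measure $\partial_w^2U$. If it vanished, $U$ would be affine on all lines parallel to $w$, contradicting the integrability of $e^{-U}$. Hence $u$ is strictly convex and $S\succ0$.

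Both terms in (4.2) are thus nonnegative. The second is positive if $H\ne0$. The first is positive if $H=0$ and $v\neq0$.

Under Assumption 2.2 we have $S=L\,\mathbb E_q[\nabla^2U]\,L$, which lies between $\Sigma$ and $\kappa\Sigma$. The two terms in (4.2) then lie between $1$ and $\kappa$ times, respectively,
$$
\tfrac12\mathbb E|x'-x|^2=\tfrac12|v|^2+\tfrac12\operatorname{tr}(\Sigma(e^H-I)^2)
\quad\text{and}\quad
\operatorname{tr}(\Sigma(e^H-I-H)).
$$
These two quantities add up to $\mathcal E(v,H)$. ∎

**Proof of Theorem 2.1.** Since $U$ is convex and $e^{-U}$ is integrable, $U(x)\ge a|x|-b$ for some $a>0$ and $b$. Consequently, for some $a'>0$ and $b'$,
$$
F(q)\ge a'\big(|m|+\sqrt{\operatorname{tr}\Sigma}\big)-\tfrac12\log\det\Sigma-b' .
$$
The continuous function $F$ therefore has compact sublevel sets among nondegenerate Gaussians. The family $\mathcal Q$ is closed there, because normalized factors are recovered continuously by partial traces. So a minimizer exists, and it is stationary.

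If $q$ is any stationary point, Lemma 4.1 gives $F(q')>F(q)$ for every other $q'\in\mathcal Q$. ∎

The same argument shows that each block update is uniquely defined. From now on Assumption 2.2 is in force. With $R_k=\Pi_k(S)$, (4.1) gives
$$
M_k\preceq R_k\preceq\kappa M_k. \tag{4.3}
$$
After an exact update of block $k$, we have $g=0$ and $R_k=I$ in every layer, so $\kappa^{-1}I\preceq M_k\preceq I$. The condition number of that factor is unchanged by updates of other blocks. Hence all iterates $q^{(n)}$ of Algorithm 1 are admissible. At $q^*$, the bounds on $M_k$ hold for every $k$.

The next lemma splits the move from $q$ to $q^*$ into block moves. It uses the freedom to transfer scalars between the factors of a Kronecker product.

**Lemma 4.2.** *Suppose that all factors of $q$ have condition number at most $\kappa$. Then $q^*=q^{v,H}$ for some $v$ and some $H=\sum_kH_k$, with $H_k\in\mathcal H_k$ and*
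$$
\mathcal E(v,H)=\tfrac12|v|^2+\sum_{k=1}^K\mathcal E(0,H_k). \tag{4.4}
$$
*If $q$ is admissible, then $\|H_k\|\le\log\kappa$. If $\tau\le\kappa$ in every layer, then $H_k\succeq-\frac32(\log\kappa)I$.*

*Proof.* All matrices involved are block diagonal, so we may treat one layer. Normalize the factors so that
$$
\operatorname{tr}\Sigma_k=\operatorname{tr}\Sigma^*_k=d_k\qquad\text{for }k\ge2 .
$$
Then $\Sigma_1=M_1$ and $\Sigma_1^*=M_1^*$. Let $H_k$ be the lift of $\frac12\log(\Sigma_k^{-1/2}\Sigma_k^*\Sigma_k^{-1/2})$.

The matrix $Le^{2H_k}L$ is $\Sigma$ with its $k$-th factor replaced by $\Sigma_k^*$. Its trace is $\operatorname{tr}\Sigma^*$ for $k=1$ and $\operatorname{tr}\Sigma$ for $k\ge2$. Hence
$$
\sum_k\operatorname{tr}(\Sigma\psi(H_k))=\tfrac12(\operatorname{tr}\Sigma^*-\operatorname{tr}\Sigma)-\operatorname{tr}(\Sigma H)=\operatorname{tr}(\Sigma\psi(H)),
$$
which proves (4.4).

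For $k\ge2$, both $\Sigma_k$ and $\Sigma_k^*$ have spectrum in $[\kappa^{-1},\kappa]$. So $e^{2H_k}$ has spectrum in $[\kappa^{-2},\kappa^2]$. For $k=1$, the spectra of $\Sigma_1$ and $\Sigma_1^*$ lie in $[\tau/\kappa,\kappa\tau]$ and $[\kappa^{-1},1]$. So $e^{2H_1}$ has spectrum in $[1/(\kappa^2\tau),\kappa/\tau]$. The bounds on $H_k$ follow, using (3.1) in the admissible case. ∎

For $\beta\ge1$, define the progress available in block $k$ as
$$
\mathcal D_k(\beta)=\sup_{v\in\mathbb R^D,\ H\in\mathcal H_k}\big\{-dF[v,H]-\beta\,\mathcal E(v,H)\big\}.
$$

**Lemma 4.3.** *If $q$ is admissible, then $\sum_k\mathcal D_k(\beta)\ge\delta(q)/(\beta\Lambda)$.*

*Proof.* Take $v$ and $H_k$ from Lemma 4.2. Put $v_1=v$, $v_k=0$ for $k\ge2$, and $t=1/(\beta\Lambda)$. By (3.2) with $a=\log\kappa$,
$$
\beta\,\mathcal E(tv_k,tH_k)\le t\,\mathcal E(v_k,H_k).
$$
Use $(tv_k,tH_k)$ as a candidate in $\mathcal D_k(\beta)$ and sum over $k$. By (4.4) and the lower bound in (4.1),
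$$
\sum_k\mathcal D_k(\beta)\ge t\big(-dF[v,H]-\mathcal E(v,H)\big)\ge t\,\delta(q). \qquad∎
$$

**Proof of Theorem 2.3.** *Part (a).* By the upper bound in (4.1), updating block $k$ lowers $F$ by at least $\mathcal D_k(\kappa)$. Averaging over $k$ and applying Lemma 4.3 gives
$$
\mathbb E[\delta(q^{(n+1)})\mid q^{(n)}]\le\Big(1-\frac1{K\kappa\Lambda}\Big)\delta(q^{(n)}).
$$
The claim follows by induction.

*Part (b).* Let $q=q^{(n)}$ and $\delta=\delta(q)$. Since $q$ is optimal in one block, $g=0$ and $\operatorname{tr}S=D$. With $H_k$ from Lemma 4.2, Lemma 4.1 gives
$$
\delta\le-\sum_kdF[0,H_k]\le2DK\Lambda. \tag{4.5}
$$

We now bound the curvature along each $H_k$ without paying a factor $\kappa$. Fix $k$ and put
$$
f(t)=F(q^{0,tH_k}),\qquad J(y)=L\,\nabla^2U(m+Ly)\,L,\qquad a(y)=\operatorname{tr}J(y).
$$
Then $0\le a\le\kappa D$ by (3.1), and $\mathbb E\,a(z)=\operatorname{tr}S=D$. Let $J_t=e^{tH_k}J(e^{tH_k}z)e^{tH_k}$. Differentiating twice and integrating by parts gives, for $t\ge0$,
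$$
f''(t)=\mathbb E\big[z^\top H_kJ_tH_kz+\operatorname{tr}(H_k^2J_t)\big]
\le\Lambda^2e^{2t\Lambda}\,\mathbb E\big[(1+|z|^2)\,a(e^{tH_k}z)\big].
$$

Set $r^2=8(D+\log\kappa)$ and assume $0\le t\le1/(\Lambda r^2)$. We split the last expectation at $|z|=r$.

On $\{|z|>r\}$ we have $1+|z|^2\le8e^{|z|^2/4-r^2/8}$. Since $\mathbb Ee^{|z|^2/4}=2^{D/2}$ and $a\le\kappa D$, this event contributes at most $8D$.

On $\{|z|\le r\}$, the density of $y=e^{tH_k}z$ relative to the standard Gaussian is
$$
\exp\Big(-t\operatorname{tr}H_k+\frac{|y|^2-|z|^2}2\Big)\le\exp\Big(\frac18+\frac{(e^{2t\Lambda}-1)r^2}2\Big)\le4 .
$$
This event therefore contributes at most $4(1+r^2)D$.

Since $r^2\ge8$, we obtain $f''(t)\le8\Gamma$, where $\Gamma=\Lambda^2r^2D$. The exact update of block $k$ is at least as good as $q^{0,tH_k}$, so (4.5) yields
$$
\mathbb E[\delta(q^{(n+1)})\mid q^{(n)}]\le\delta-\frac tK\delta+4\Gamma t^2 .
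$$
By (4.5), the choice $t=\delta/(8K\Gamma)$ is allowed. It gives the bound $\delta-\delta^2/(16K^2\Gamma)$.

By Jensen's inequality, $u_n=\mathbb E\,\delta(q^{(n)})$ satisfies $u_{n+1}\le u_n-u_n^2/(16K^2\Gamma)$. While $u_n$ is positive, $1/u_n$ thus increases by at least $1/(16K^2\Gamma)$ per step. Hence $u_n\le16K^2\Gamma/n$, which is (b). ∎

For Algorithm 2 we need one more lemma. The proximal treatment of the entropy follows [7, 8], and the minibatch inequality is of the kind used in [12].

**Lemma 4.4.** *Let $q$ be admissible. Let $q^+$ result from one iteration of Algorithm 2 with block $k$ and batch size $b$. Then $q^+$ is admissible and*
$$
\mathbb E\,F(q^+)\le F(q)-\mathcal D_k(5\kappa)+\frac{2\kappa^KP}b .
$$

*Proof.* Clipping enforces $\kappa^{-1}I\preceq M_k\preceq I$, and the other factors are unchanged. So $q^+$ is admissible. Let $\bar q$ be the iterate just before clipping.

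*Clipping does not increase $F$.* Let $\bar a_i$ and $a_i$ be the eigenvalues before and after clipping. Then $\bar q=(q^+)^{0,H}$, where $H\in\mathcal H_k$ is the lift of the matrices with eigenvalues $h_i=\log(\bar a_i/a_i)$ in the common eigenbasis. Lemma 4.1 at $q^+$ gives
$$
F(\bar q)-F(q^+)\ge\sum_\ell\frac{D_\ell}{d_{\ell k}}\sum_ih_i\big((R_k)_{ii}-1\big).
$$
By (4.3), $a_i^2\le(R_k)_{ii}\le\kappa a_i^2$. If $h_i>0$, then $a_i=1$ and $(R_k)_{ii}\ge1$. If $h_i<0$, then $a_i^2=1/\kappa$ and $(R_k)_{ii}\le1$. Every term is therefore nonnegative.

*The proximal step.* Keep the matrices $B$ fixed. Consider the linear space of pairs $\theta'=(m',L')$ with $L'=\bigoplus_\ell A'_\ell\otimes B_\ell$ and $A'_\ell$ symmetric. Give it the squared norm $|m'|^2+\|L'\|_F^2$. On the set $L'\succ0$, and up to a constant, $F=f+\chi$ with
$$
f(\theta')=\mathbb E\,U(m'+L'z),\qquad\chi(\theta')=-\log\det L' .
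$$
The function $f$ is convex and $\kappa$-smooth.

Let $\hat g$ be the batch average of $(w_+,w_-z^\top)$, projected onto this space. It is unbiased for $\nabla f(\theta)$ at the current point $\theta$. Before clipping, Algorithm 2 computes
$$
\bar\theta=\arg\min_{\theta'}\big\{\langle\hat g,\theta'-\theta\rangle+\kappa|\theta'-\theta|^2+\chi(\theta')\big\}.
$$
Indeed, in each layer the part depending on $A'$ equals $(D_\ell/d_k)\big(\kappa\|A'-Y\|_F^2-\log\det A'\big)$ plus a constant.

Put $\xi=\hat g-\nabla f(\theta)$. Smoothness and Young's inequality give
$$
F(\bar\theta)\le f(\theta)+\langle\hat g,\bar\theta-\theta\rangle+\kappa|\bar\theta-\theta|^2+\chi(\bar\theta)+\frac{|\xi|^2}{2\kappa}.
$$
By minimality, we may replace $\bar\theta$ on the right by any deterministic $\theta'$. Taking expectations and using the convexity of $f$,
$$
\mathbb E\,F(\bar\theta)\le F(\theta')+\kappa|\theta'-\theta|^2+\frac{\mathbb E|\xi|^2}{2\kappa}.
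$$
Let $\theta'$ represent $q^{v,H}$ with $H\in\mathcal H_k$. By (4.1) and (3.3), the first two terms total at most $F(q)+dF[v,H]+5\kappa\,\mathcal E(v,H)$. Optimizing over $(v,H)$ yields
$$
\mathbb E\,F(\bar q)\le F(q)-\mathcal D_k(5\kappa)+\frac{\mathbb E|\xi|^2}{2\kappa}.
$$

*The variance.* Consider one sample. The Jacobian of $w_+$ in $z$ has Frobenius norm at most $\kappa\|L\|_F$. By the Poincaré inequality and (3.1), the total variance of $w_+$ is at most $\kappa^2D$.

Each remaining orthonormal coordinate of $\hat g$ has the form $w_-^\top Ez$ with $\|E\|_F=1$. Its gradient in $z$ is $E^\top w_-+T^\top Ez$, where $T$ is the Jacobian of $w_-$ and $\|T\|^2\le\kappa^2\|\Sigma\|$. The vector $w_-$ is odd in $z$, hence centered. So the Poincaré inequality gives
$$
\mathbb E|E^\top w_-|^2\le\mathbb E\|E^\top T\|_F^2\le\kappa^2\|\Sigma\| .
$$
Also $\mathbb E|T^\top Ez|^2\le\kappa^2\|\Sigma\|$. A second application of the Poincaré inequality gives
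$$
\operatorname{Var}(w_-^\top Ez)\le4\kappa^2\|\Sigma\|\le4\kappa^{K+1}.
$$
There are at most $P-D$ such coordinates. Hence $\mathbb E|\xi|^2\le4\kappa^{K+1}P/b$, which completes the proof. ∎

**Proof of Theorem 2.4.** The initial point is admissible, so all iterates are. Lemmas 4.3 and 4.4 give
$$
\mathbb E\,\delta(q^{(j+1)})\le(1-\rho)\,\mathbb E\,\delta(q^{(j)})+\frac{2\kappa^KP}{b_j}.
$$
Since $(1-\rho)/(1-\rho/2)\le1-\rho/2$, iterating yields
$$
\mathbb E\,\delta(q^{(n)})\le e^{-\rho n}\Delta+\frac{\rho\varepsilon}4\sum_{i\ge0}\Big(1-\frac\rho2\Big)^i\le\varepsilon .
$$
The number of queries is $2\sum_{j<n}b_j\le2n+32\kappa^KP/(\rho^2\varepsilon)$, which is the stated bound. ∎

## Appendix A. The query lower bound

We hide a Kronecker signal in a Gaussian matrix. Gaussian matrices with a planted signal are a standard source of lower bounds for matrix–vector queries; see [23].

We use two standard estimates [26]. An $i\times j$ matrix with independent standard Gaussian entries has expected operator norm at most $\sqrt i+\sqrt j$. A standard Gaussian element of the space of symmetric $j\times j$ matrices, with the Frobenius inner product, has expected operator norm $O(\sqrt j)$.

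**Proof of Theorem 2.5.** Let $\mathcal V=\{A\otimes I:A\text{ symmetric}\}$. Its dimension is $p=d_1(d_1+1)/2\ge P/6$. Take
$$
U(x)=\tfrac12x^\top Qx,\qquad Q=2I+X+W,
$$
where $X$ and $W$ are independent centered isotropic Gaussians:

- $X$ lives in $\mathcal V$, with variance $s^2=2^{14}\varepsilon/p$ per orthonormal coordinate;
- $W$ lives in the symmetric $D\times D$ matrices, with variance $\sigma^2=c_1/D$ per orthonormal coordinate.

Let $\omega$ be the supremum of $\operatorname{tr}(W(A\otimes B))$ over symmetric $A,B$ of unit Frobenius norm. The estimates above give
$$
\mathbb E\|W\|=O(\sqrt{c_1}),\qquad \mathbb E\|X\|=O(\sqrt{\varepsilon/D}),\qquad\mathbb E\,\omega\le2\sqrt{c_1d_1/d_2}.
$$
Choose $c_1$ and $c$ small and $C$ large. By Markov's inequality, the event
$$
\Omega=\big\{\|W\|\le\tfrac12,\ \|X\|\le\tfrac12,\ 9\omega\le\sqrt\varepsilon\big\}
$$
then has probability at least $0.9$. On $\Omega$, Assumption 2.2 holds with $\kappa=3$. The range of $\varepsilon$ forces $d_2^2\ge C/c$, so we may also assume $p\ge100$.

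*An accurate solution reveals $X$.* Work on $\Omega$. Applying (4.1) and (3.3) at $q^*$ gives, for every $q=N(m,\Sigma)\in\mathcal Q$,
$$
\delta(q)\ge\tfrac14\big\|\Sigma^{1/2}-(\Sigma^*)^{1/2}\big\|_F^2. \tag{A.1}
$$
The Kronecker matrix $\Sigma_0=(2I+X)^{-1}$ is the optimal covariance when $W$ is removed from $Q$. Put $\zeta=\|\Sigma_0^{1/2}-(\Sigma^*)^{1/2}\|_F$. Then
$$
\tfrac14\zeta^2\le\delta(N(0,\Sigma_0))\le\tfrac12\operatorname{tr}\big(W(\Sigma_0-\Sigma^*)\big)
\le\frac{\omega}{\sqrt2}\|\Sigma_0-\Sigma^*\|_F\le\frac{3\omega\zeta}{\sqrt2}.
$$
The third inequality holds because a difference of two Kronecker products has rank at most two as a tensor. The fourth uses $\|\Sigma_0\|\le1$ and $\|\Sigma^*\|\le3$. Hence $\zeta\le9\omega\le\sqrt\varepsilon$.

If the algorithm succeeds and returns covariance $\hat\Sigma$, then (A.1) gives
$$
\big\|\hat\Sigma^{1/2}-(2I+X)^{-1/2}\big\|_F\le3\sqrt\varepsilon .
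$$
Form $\hat X$ by clipping the eigenvalues of $\hat\Sigma^{1/2}$ to $[3^{-1/2},1]$ and then applying $a\mapsto a^{-2}-2$. This scalar map is $6\sqrt3$-Lipschitz, and the induced map on symmetric matrices has the same Lipschitz constant in Frobenius norm. Therefore
$$
\mathbb P\big(\|\hat X-X\|_F\le32\sqrt\varepsilon\big)\ge0.9\cdot\tfrac12=0.45. \tag{A.2}
$$

*Few queries do not reveal $X$.* We now use the unconditioned Gaussian law of $(X,W)$ and fix the internal randomness of the algorithm. Values of $U$ carry no extra information, because $U(x)=\frac12x^\top\nabla U(x)$.

Let $V$ be the orthogonal projector onto the span of the queries. Given the queries, the answers are equivalent to
$$
\mathcal P(Q)=Q-(I-V)Q(I-V),
$$
and $\mathcal P$ is an orthogonal projection on symmetric matrices. Each query is a function of the earlier answers, so the posterior is the same as if the realized queries had been fixed in advance. The posterior of $X$ is thus Gaussian on $\mathcal V$, with precision form
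$$
E\mapsto s^{-2}\|E\|_F^2+\sigma^{-2}\|\mathcal PE\|_F^2 .
$$

An orthonormal basis $(E_i)$ of $\mathcal V$ satisfies $\sum_iE_i^2=(p/D)I$. Consequently
$$
\sum_i\|\mathcal PE_i\|_F^2\le2\sum_i\|E_iV\|_F^2\le\frac{2Np}D .
$$
Suppose that $N\le c_1/(2s^2)$. The posterior precision then has trace at most $2p/s^2$. So the posterior variance is at least $s^2/4$ along $j=\lceil p/2\rceil$ eigendirections.

Note that $32^2\varepsilon=s^2p/16$. By Anderson's inequality, a ball has the largest Gaussian probability when it is centered at the mean. Together with Chebyshev's inequality, this gives
$$
\mathbb P\big(\|\hat X-X\|_F\le32\sqrt\varepsilon\big)\le\mathbb P(\chi_j^2\le p/4)\le\frac{16}p\le0.16 .
$$
This contradicts (A.2). Hence $N>c_1p/(2^{15}\varepsilon)$, which proves the theorem after decreasing $c$. ∎

## Appendix B. The natural-gradient iteration

**Proof of Proposition 2.6.** Let $G_k\in\mathcal H_k$ be the sum over layers of the lifts of $R_k-I$. Then $dF[0,H_k]=\operatorname{tr}(G_kH_k)$ for all $H_k\in\mathcal H_k$. The update (2.1) sends $q$ to $q^{v,H}$, where
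$$
v=-\eta\Sigma g,\qquad H=\sum_kH_k,\qquad H_k=-\tfrac12\log(I+\eta G_k).
$$

*An invariant region.* We claim that, in every layer, all factors keep condition number at most $\kappa$ and $\kappa^{-2}\le\tau\le\kappa$. This is true initially.

By (4.3), the matrix $\Sigma_k^{-1/2}R_k\Sigma_k^{-1/2}$ has condition number at most $\kappa$. This property is preserved under positive combinations, so it holds for the new factor.

Next, (4.3) gives $(\tau/\kappa)I\preceq R_k\preceq\kappa^2\tau I$. Put $x=\tau/\kappa\le1$ and $y=\kappa^2\tau\in[1,\kappa^3]$. The new average variance $\tau'$ satisfies
$$
\frac{\tau}{(1+\eta(y-1))^K}\le\tau'\le\frac\tau{(1-\eta(1-x))^K}.
$$
Since $K\eta\kappa^3\le1/4$, the first denominator is at most $1+2K\eta(y-1)\le y$. The second is at least $1-K\eta(1-x)\ge x$. This proves the claim. In particular,
$$
\kappa^{-K-2}I\preceq\Sigma\preceq\kappa^{K+1}I,\qquad\|\eta G_k\|\le\frac1{4K}.
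$$

*Descent.* Put $\mathcal G=g^\top\Sigma g+\sum_k\|G_k\|_F^2$. For $0<|x|\le1/4$ we have $0.4\le\log(1+x)/(2x)\le0.6$. Hence
$$
dF[v,H]\le-0.4\,\eta\,\mathcal G,\qquad\|H_k\|_F\le0.6\,\eta\|G_k\|_F,\qquad\|H\|\le0.15 .
$$
Since $\psi(h)\le1.2h^2$ for $|h|\le0.15$, it follows that $\mathcal E(v,H)\le\frac12K\eta^2\kappa^{K+1}\mathcal G$. By (4.1) and the bound on $\eta$,
$$
F(q^{v,H})\le F(q)-\eta\,\mathcal G/4. \tag{B.1}
$$

*Gradient domination.* Write $q^*=q^{v',H'}$ as in Lemma 4.2, so that $H'_k\succeq-\frac32(\log\kappa)I$. By (4.1), (4.4) and the first bound in (3.2),
$$
\delta(q)\le-g^\top v'-\tfrac12|v'|^2+\sum_k\Big(-\operatorname{tr}(G_kH_k')-\frac{\|H'_k\|_F^2}{2\Lambda\kappa^{K+2}}\Big).
$$
Maximizing the right side over $v'$ and the $H_k'$, and using $|g|^2\le\kappa^{K+2}g^\top\Sigma g$, gives $\delta(q)\le\frac12\Lambda\kappa^{K+2}\mathcal G$. Combining this with (B.1) proves the proposition. ∎

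## References

1. H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.*, 1981.
2. M. Arnese and D. Lacker. Convergence of coordinate ascent variational inference for log-concave measures via optimal transport. *Ann. Appl. Probab.*, 2026.
3. P. Bürgisser, A. Garg, R. Oliveira, M. Walter and A. Wigderson. Alternating minimization, scaling algorithms, and the null-cone problem from invariant theory. *ITCS*, 2018.
4. G. Carlier. On the linear convergence of the multimarginal Sinkhorn algorithm. *SIAM J. Optim.*, 2022.
5. E. Challis and D. Barber. Gaussian Kullback–Leibler approximate inference. *JMLR*, 2013.
6. M. Diao, K. Balasubramanian, S. Chewi and A. Salim. Forward-backward Gaussian variational inference via JKO in the Bures–Wasserstein space. *ICML*, 2023.
7. J. Domke. Provable smoothness guarantees for black-box variational inference. *ICML*, 2020.
8. J. Domke, G. Garrigos and R. Gower. Provable convergence guarantees for black-box variational inference. *NeurIPS*, 2023.
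9. P. Dutilleul. The MLE algorithm for the matrix normal distribution. *J. Stat. Comput. Simul.*, 1999.
10. C. Franks, R. Oliveira, A. Ramachandran and M. Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.
11. T. Georgiou and M. Pavon. Positive contraction mappings for classical and quantum Schrödinger systems. *J. Math. Phys.*, 2015.
12. S. Ghadimi, G. Lan and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Math. Program.*, 2016.
13. K. Kim, J. Oh, K. Wu, Y.-A. Ma and J. Gardner. On the convergence of black-box variational inference. *NeurIPS*, 2023.
14. K. Kim, Y.-A. Ma, T. Campbell and J. Gardner. Nearly dimension-independent convergence of mean-field black-box variational inference. *NeurIPS*, 2025.
15. J. Ko, K. Kim, W. C. Kim and J. Gardner. Provably scalable black-box variational inference with structured variational families. *ICML*, 2024.
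16. M. Lambert, S. Chewi, F. Bach, S. Bonnabel and P. Rigollet. Variational inference via Wasserstein gradient flows. *NeurIPS*, 2022.
17. H. Lavenant and G. Zanella. Convergence rate of random scan Coordinate Ascent Variational Inference under log-concavity. *SIAM J. Optim.*, 2024.
18. W. Lin, F. Nielsen, M. E. Khan and M. Schmidt. Tractable structured natural-gradient descent using local parameterizations. *ICML*, 2021.
19. C. Louizos and M. Welling. Structured and efficient variational deep learning with matrix Gaussian posteriors. *ICML*, 2016.
20. J. R. Park, U. Jang and Y. Chen. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020.
21. T. Parshakova, R. M. Gower and P. Orenstein. Stochastic optimization methods through statistical whitening. arXiv:2610.24839.
22. P. Richtárik and M. Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Math. Program.*, 2014.
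23. M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
24. Q. Simonis and M. T. Wells. Geodesic variational Bayes for multiway covariances. arXiv:2501.04935.
25. S. Sun, C. Chen and L. Carin. Learning structured weight uncertainty in Bayesian neural networks. *AISTATS*, 2017.
26. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
27. A. Wiesel. Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.*, 2012.
28. G. Zhang, S. Sun, D. Duvenaud and R. Grosse. Noisy natural gradient as variational inference. *ICML*, 2018.
29. Affine invariant convergence of Fisher–Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109.
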